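\documentclass[pra,aps,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\smallskip}

\begin{document}

\title{Inapproximability of the secrecy capacity of classical-quantum wiretap channels and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that no algorithm approximates the secrecy capacity of finite classical-quantum wiretap channels within any fixed factor, even if a fixed additive error is allowed as well. This holds for memoryless channels with rational entries whose input and wiretap output are classical. The alphabet sizes and the legal receiver's dimension are not fixed. The main tool is a dimension-free estimate: after conditioning on a variable of low information rate, the entropy of a finite mixture of weak coherent states is approximately determined by the covariance matrix of the amplitudes. As an application, we show that the secrecy capacity of channels with classical input is not additive, even if only one of the two receivers is quantum. If this is the legal receiver, the capacity of a product of two channels can exceed the sum of their capacities by any factor. If it is the wiretapper, the excess can be any additive constant.
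\end{abstract}

\maketitle

\section{Introduction}

We ask how much can be learned about a secrecy capacity for which only a multi-letter formula is known.

A wiretap channel connects a sender with a legal receiver and a wiretapper \cite{Wyn}. When all three are classical, the secrecy capacity is given by the single-letter formula of Csisz\'ar and K\"orner \cite{CK}. It can be computed to any accuracy, and it is additive over independent channels. For quantum outputs, a multi-letter formula was found in \cite{CWY} and \cite{De}. Boche, Cai, Cai, and Deppe \cite{BCCD} treated compound channels in two models, one with a classical legal receiver and a quantum wiretapper, and one with quantum outputs for both. They pointed out that their formulas are multi-letter too. It is natural to ask whether such formulas can be evaluated at least roughly, and whether the capacities they describe are still additive.

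We study the smallest departure from the classical model. There is one channel state, the input is classical, and exactly one of the two outputs is quantum.

Tikku, Berta, and Renes \cite{TBR} showed that in this setting the one-letter expression can be smaller than the capacity, whichever receiver is quantum. Further examples were given in \cite{HS}. These results concern the formula rather than the additivity of the capacity. For channels with quantum inputs and two quantum outputs, the private capacity is nonadditive \cite{LWZG,SS} and can be superactivated \cite{ZW}.

Hardness results for quantum capacities were obtained in \cite{BMZ}. Recently, Xiao \cite{Xi} proved that the quantum capacity cannot be computed to within one qubit, and Wydaeghe \cite{Wy} proved that the capacity of Gaussian relay networks is uncomputable. Both reductions go back to $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, and both theorems concern the additive error. They are the closest predecessors of our work. Weak nonorthogonal signals also appear in \cite{Xi}, and projections are stored in covariance matrices in \cite{Wy}.

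We prove the following for finite channels of unrestricted size. Suppose that the legal receiver is quantum and the wiretapper is classical. Then for every $K$ it is undecidable whether the secrecy capacity is at most $\beta$ or at least $K\beta$, where $\beta\geq1$ is given with the channel (Theorem \ref{gap}). So not even the order of magnitude of the capacity can be computed. Since $\beta\ge1$, the result does not rest on telling zero from a very small number. In the same model, the capacity of a product of two channels can exceed the sum of their capacities by any factor. With a classical legal receiver and a quantum wiretapper, it can exceed the sum by any additive constant (Theorem \ref{nonadd}).

The proofs use a difference in scale. Correlations between channel uses change the entropy of coherent states with $p$ photons per mode by an amount of order $p$. They change the entropy of a classical observation with signal-to-noise ratio $q$ only by an amount of order $q^2$. We hide such observations in lists of decoys. The wiretapper's observations then become useless exactly when the covariance of the signal nearly satisfies prescribed linear equations. The main difficulty is to show that an arbitrary code gains nothing from correlations of higher order (Theorem \ref{coh}).

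Section \ref{prel} contains the definitions, and Section \ref{known} recalls the result on nonlocal games that we need. In Section \ref{weak} we estimate the entropy of weak coherent states. In Section \ref{lists} we construct the channels and bound their secrecy capacities. Inapproximability is proved in Section \ref{main} and nonadditivity in Section \ref{appl}. In Section \ref{further} we discuss the limits of the results.

\section{Preliminaries}\label{prel}

Logarithms are natural. We write $H$ and $S$ for the Shannon and von Neumann entropies, $I$ for mutual information (the Holevo quantity if one system is quantum), and $D$ for relative entropy. Conditioning on a classical variable includes averaging over its values. The trace norm and the Frobenius norm are $\|\cdot\|_1$ and $\|\cdot\|_2$.

A \textbf{finite classical-quantum wiretap channel} is a pair $(W,V)$ of maps from a finite alphabet to density matrices. The legal receiver obtains the output $B$ of $W$, and the wiretapper obtains the output $Z$ of $V$. An output is \textbf{classical} if all its density matrices are diagonal. The channel is \textbf{rational} if all entries have rational real and imaginary parts.

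A code consists of a stochastic encoder and a measurement of $B^n$. A rate is achievable if, for a uniformly distributed message, the error probability and the Holevo quantity between the message and $Z^n$ can both be made to vanish as $n\to\infty$. The \textbf{secrecy capacity} is the supremum of the achievable rates. By \cite{CWY,De} it equals
\begin{equation}\label{formula}
C(W,V)=\sup_n\ \max_{M,X^n}\ \frac1n\bigl[I(M;B^n)-I(M;Z^n)\bigr],
\end{equation}
where $X^n$ is the input and $M$ is a finitely valued variable jointly distributed with it. We call the expression under the maximum the \textbf{rate} of $(M,X^n)$.

For a random vector $w\in\mathbb C^m$ let $\Cov(w)=\E(w-\E w)(w-\E w)^*$. The circular Gaussian law with covariance $\Gamma$ is $\CN(0,\Gamma)$, and $|z\rangle$ is the $m$-mode coherent state with amplitude $z\in\mathbb C^m$. The function $g(x)=(1+x)\ln(1+x)-x\ln x$ is increasing, concave, and subadditive, and
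\begin{equation}\label{gb}
x\ln(e/x)\le g(x)\le x\ln(e/x)+x^2 .
\end{equation}
If $B$ is prepared in the state $|\sqrt p\,w\rangle$, then
\begin{equation}\label{maxent}
S(B)\le\tr g(p\Cov(w)),
\end{equation}
with equality if $w$ is circular Gaussian \cite{Ho}.

On positive semidefinite $m\times m$ matrices, $\tr g$ is monotone and concave. By Lidskii's inequality,
\begin{equation}\label{cont}
|\tr g(A)-\tr g(A')|\le m\,g(\|A-A'\|_1/m).
\end{equation}
If $0\le A\le\frac14$ is split into two diagonal blocks $A_1,A_2$, then
\begin{equation}\label{block}
\tr g(A)\ge\tr g(A_1)+\tr g(A_2)-\tr A .
\end{equation}
This follows from $A\le2(A_1\oplus A_2)$, the operator monotonicity of the logarithm, and (\ref{gb}).

The \textbf{Gaussian observation} of $w$ at time $t$ is $Y(t)=tw+\xi_t$, where $\xi$ is an independent complex Brownian motion with $\xi_1\sim\CN(0,I)$. By \cite{GSV},
\begin{equation}\label{immse}
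I(w;Y(t))=\int_0^t\E\tr\Cov(w\,|\,Y(\tau))\,d\tau ,
\end{equation}
and the integrand is nonincreasing.

\section{Nonlocal Games}\label{known}

A game consists of a finite list $\mathcal E$ of question pairs, from which one pair $e=(x,y)$ is drawn uniformly, finite answer sets, and sets $\Omega_e$ of winning answer pairs $(a,b)$. We regard the question sets of the two players as disjoint.

\begin{Proposition}[\cite{JNVWY,Yu}]\label{games}
From a Turing machine and an integer $R\geq2$ one can compute a game with the following properties.

If the machine halts, there are projective measurements $\{E^x_a\}$, $\{E^y_b\}$ on one finite-dimensional space such that, for every $e=(x,y)\in\mathcal E$, the projections $E^x_a$ and $E^y_b$ commute, and $E^x_aE^y_b=0$ for $(a,b)\notin\Omega_e$.

If the machine does not halt, every finite-dimensional entangled strategy wins with probability at most $1/R$.
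\end{Proposition}

For $R=2$ this is the main theorem of \cite{JNVWY}. Its perfect strategies are projective, consistent, and commuting, and restricting them to the support of the shared state gives the form above (cf.\ \cite[Section 4]{Wy}). For larger $R$ we repeat the game $\ell$ times in parallel. Tensor powers preserve the first property. By \cite{Yu}, a game with entangled value at most $1/2$ and answers of $b$ bits has repeated value $O(b\,\ell^{-1/4}\ln\ell)$, with a universal constant.

\section{Entropy of Weak Coherent States}\label{weak}

The bound (\ref{maxent}) can be far from the truth, for instance for a code of very low rate. We show that it is nearly attained after conditioning on a suitable variable of low rate, whatever the number of modes.

\begin{Theorem}\label{coh}
There are absolute constants $s_0,c_0>0$ with the following property. Let $0<s\le s_0$ and $p=s^{12}$. Let $w\in\mathbb C^m$ take finitely many values, and let $B$ be prepared in the state $|\sqrt p\,w\rangle$. Then there is a finitely valued variable $U$, generated from $w$, such that
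\[
I(U;w)\le2s\tr\Cov(w),\qquad \Cov(w|U)\le I/s,
\]
and
\[
S(B|U)\ge\E\tr g\bigl(p\Cov(w|U)\bigr)-c_0\,ps\bigl(\tr\Cov(w)+m\ln(1/p)\bigr).
\]
\end{Theorem}

Decompositions of a measure at a small cost in information are familiar from \cite{El,EM}. The perturbation of an optimal auxiliary variable in step 1 follows \cite{GA}, and applying a Poincar\'e inequality twice is an idea from \cite{Ch}. Step 3 is an argument of de Bruijn type (cf.\ \cite{KS}).

\medskip
\begin{proof}
All constants in this proof are absolute.

\step{1) Choice of $U$}
Let $Y=w+\zeta$ with $\zeta\sim\CN(0,I/s)$. Choose $U$ to maximize $H(w|U)-2I(w;Y|U)$. By compactness and Carath\'eodory's theorem, the maximum is attained with finitely many values. Comparison with a constant $U$ gives $I(U;w)\le2I(w;Y)\le2s\tr\Cov(w)$.

From now on we work with one conditional law $\mu$ of $w$ given $U$. For real $f$ with mean zero and small $t$, splitting $\mu$ into $\mu(1\pm tf)$ cannot increase the objective. The second derivative at $t=0$ gives $\E\,\E[f|Y]^2\le\frac12\E f^2$. Passing to the adjoint operator, $\Var\E[F(Y)|w]\le\frac12\Var F(Y)$ for every square-integrable $F$. Hence
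\begin{equation}\label{gapineq}
\Var\E[F(Y)|w]\le\E\Var(F(Y)|w).
\end{equation}

Let $F$ be smooth with derivatives of at most polynomial growth. Write $F_v(z)=\E F(z+\zeta)$ for $\zeta\sim\CN(0,vI)$. The complex Hermite expansion reads
\begin{equation}\label{herm}
\E|F(z+\zeta)|^2=\sum_{\alpha,\beta}\frac{v^{|\alpha|+|\beta|}}{\alpha!\,\beta!}\,\bigl|\partial^\alpha\bar\partial^\beta F_v(z)\bigr|^2 ,
\end{equation}
where $\alpha,\beta$ are multi-indices. For $\sigma=F_{1/s}$ put
\[
D_{a,b}(\sigma)=\sum_{|\alpha|=a,\,|\beta|=b}\frac{\E|\partial^\alpha\bar\partial^\beta\sigma(w)|^2}{\alpha!\,\beta!}.
\]
Then (\ref{gapineq}) becomes $\Var\sigma(w)\le\sum_{a+b\ge1}s^{-a-b}D_{a,b}(\sigma)$. Linear $\sigma$ give $\Cov(w)\le I/s$.

Now let $u_j=\E\,\partial_j\sigma(w)$ and $\sigma'(z)=\sigma(z)-\sum_ju_jz_j$. Apply the inequality to $\sigma'$. Its term of index $(1,0)$ is $s^{-1}\sum_j\Var\partial_j\sigma(w)$, and to this we apply the inequality again. Since $\sum_jD_{a,b}(\partial_j\sigma)=(a+1)D_{a+1,b}(\sigma)$, we obtain
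\begin{equation}\label{second}
\Var\sigma'(w)\le\sum_{(a,b)\ne(0,0),(1,0)}(1+a)\,s^{-a-b}D_{a,b}(\sigma).
\end{equation}

\step{2) Estimating one amplitude}
Translations and unitary rotations of $w$ affect neither the entropy nor (\ref{second}). So assume that $\E w=0$ and $\Cov(w)=\operatorname{diag}(\lambda_j)$. Let $\tilde w=w+\zeta'$ with $\zeta'\sim\CN(0,sI)$, and let $\tilde\lambda_j=\lambda_j+s\le2/s$. For $0<t\le p$ put $\psi_z=|\sqrt t\,z\rangle$ and
\[
\rho_t=\E\,\psi_{\tilde w}\psi_{\tilde w}^*,\qquad Q=\E\,\tilde w_j\psi_{\tilde w}\psi_{\tilde w}^* ,
\]
where $j$ is fixed. As a mixture of displaced thermal states, $\rho_t$ has strictly positive eigenvalues $r_i$. Matrix elements refer to its eigenbasis. With $\theta=s^6$ we claim that
\begin{equation}\label{fisher}
\theta\sum_{i,l}\frac{|Q_{il}|^2}{\theta r_i+r_l}\le(1+O(s))\,t\tilde\lambda_j^2 .
\end{equation}
The sum on the left is the supremum of $|\tr G^*Q|^2$ over matrices $G$ with finitely many nonzero entries and
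\begin{equation}\label{norm}
\E\|G\psi_{\tilde w}\|^2+\theta\,\E\|G^*\psi_{\tilde w}\|^2\le1 .
\end{equation}
Fix such a $G$. Let $f(z)=\langle\psi_z,G\psi_z\rangle$, and let $\sigma=f_s$ be its Gaussian average with variance $s$. The function $f$ is the Gaussian average with variance $1/(2t)$ of the Weyl symbol of $G$, which is bounded. Since $1/(2t)>1/s$, inequality (\ref{second}) applies to $\sigma$.

Expanding $G\psi_z$ and $G^*\psi_z$ in displaced number states gives
\[
\|G\psi_z\|^2=\sum_\beta\frac{|\bar\partial^\beta f(z)|^2}{t^{|\beta|}\beta!},\qquad
\|G^*\psi_z\|^2=\sum_\alpha\frac{|\partial^\alpha f(z)|^2}{t^{|\alpha|}\alpha!}.
\]
Insert this into (\ref{norm}) and average over $\zeta'$ with (\ref{herm}). Keeping only the holomorphic derivatives of $\bar\partial^\beta f$, and only the antiholomorphic derivatives of $\partial^\alpha f$, we find
\[
D_{a,b}(\sigma)\le\min\bigl\{t^bs^{-a},\ \theta^{-1}t^as^{-b}\bigr\}.
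\]
In particular $|u|^2\le t/\theta$. In (\ref{second}) use the first bound for $b\ge a$ and the second for $a>b$. In the latter case $a\ge2$. Thus
\[
\Var\sigma'(w)=O\bigl(t/s^3+t^2/(\theta s^6)\bigr)=O(s^3t/\theta).
\]
Gaussian integration by parts in $\zeta'$ yields
\[
\tr G^*Q=\E\,w_j\overline{\sigma(w)}+s\bar u_j=\tilde\lambda_j\bar u_j+\E\,w_j\overline{\sigma'(w)} .
\]
Since $\sqrt{\lambda_js^3}\le s\tilde\lambda_j$, the modulus is at most $(1+O(s))\tilde\lambda_j\sqrt{t/\theta}$. This proves (\ref{fisher}).

\step{3) Growth of the entropy}
With the annihilation operators $\hat a_j$ we have $\hat a_j\rho_t=\sqrt t\,Q$ and
\[
t\dot\rho_t=\sum_j\bigl(\tfrac12\{\hat a_j^*\hat a_j,\rho_t\}-\hat a_j\rho_t\hat a_j^*\bigr).
\]
Let $\varphi_\delta(x)=-\int_0^x\ln(y+\delta)\,dy$ and $\omega_{il}=|Q_{il}|^2/r_l$, which depends on $j$ and $t$. Then
\begin{equation}\label{deriv}
\frac{d}{dt}\tr\varphi_\delta(\rho_t)=\sum_j\sum_{i,l}\omega_{il}\ln\frac{r_i+\delta}{r_l+\delta}.
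\end{equation}
The sums converge absolutely, because $\sum_{i,l}\omega_{il}=\tilde\lambda_j$.

Put $y_{il}=r_l/r_i$. The functions $\langle i,\psi_{\tilde w}\rangle/\sqrt{r_i}$ are orthonormal, so Bessel's inequality gives $\sum\omega_{il}y_{il}\le\tilde\lambda_j$. The logarithm in (\ref{deriv}) is at least $-y_{il}$. We may therefore integrate over $t$ and let $\delta\to0$ by Fatou's lemma. Since $\rho_0$ is pure,
\begin{equation}\label{integral}
S(\rho_p)\ge\int_0^p\sum_j\sum_{i,l}\omega_{il}\ln(1/y_{il})\,dt .
\end{equation}

Let $c=t\tilde\lambda_j\le2s^{11}$. For small $s$ and all $y>0$,
\[
\ln\frac yc\le\frac{1+s}{c}\,\frac{\theta y}{\theta+y}-1+sy .
\]
For $y\le s\theta$ this follows from $\ln x\le x-1$. For $y>s\theta$, the first term on the right is at least $s^7/c\ge\ln\frac1{sc}$, and $\ln(sy)\le sy-1$.

The sum $\sum\omega_{il}\,\theta y_{il}/(\theta+y_{il})$ is the left side of (\ref{fisher}). Hence
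\[
\sum_{i,l}\omega_{il}\ln(1/y_{il})\ge\tilde\lambda_j\Bigl(\ln\frac1{t\tilde\lambda_j}-O(s)\Bigr).
\]
By (\ref{integral}) and (\ref{gb}) we get $S(\rho_p)\ge\sum_j\bigl[g(p\lambda_j)-O(ps)\tilde\lambda_j\bigr]$.

\step{4) Removing the noise}
Adding $\zeta'$ acts as a quantum channel on $B$. It turns each $|\sqrt p\,w\rangle$ into a state of entropy $m\,g(ps)$. By data processing for the Holevo quantity, $S(\rho_p)-m\,g(ps)$ is at most the entropy of $B$ under $\mu$. Averaging over $U$ completes the proof.
\end{proof}

\medskip
We also need two classical lemmas. The first says that a variable which a Gaussian observation hardly sees cannot lower the quantity in Theorem \ref{coh} by much more than the observation itself does.

\begin{Lemma}\label{stab}
Let $w\in\mathbb C^m$ be finitely valued and jointly distributed with $\Xi$, and let $Y$ be a Gaussian observation of $w$ with independent noise. Put $\iota=I(\Xi;Y(2\delta))$. Then
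\[
\E\tr g(p\Cov(w|\Xi))\ge\E\tr g\bigl(p\Cov(w|Y(2\delta))\bigr)-m\,g\Bigl(\frac p\delta\sqrt{\iota/m}\Bigr).
\]
\end{Lemma}

\begin{proof}
Let $\Delta_\tau=\E[w|\Xi,Y(\tau)]-\E[w|Y(\tau)]$. By (\ref{immse}), $\iota=\int_0^{2\delta}\E|\Delta_\tau|^2d\tau$. So $\E|\Delta_\tau|^2\le\iota/\delta$ for some $\tau\in[\delta,2\delta]$.

Write $Y(\tau)=\tau w+\sqrt\tau\zeta$, $\Sigma'=\Cov(w|\Xi,Y(\tau))$, and $\Sigma=\Cov(w|Y(\tau))$. The holomorphic Jacobian of a posterior mean with respect to $Y(\tau)$ is the posterior covariance. Integration by parts therefore gives $\E[\Delta_\tau\zeta^*|\Xi]=\sqrt\tau\,\E[\Sigma'-\Sigma|\Xi]$. By Bessel's inequality,
\[
\E\bigl\|\E[\Sigma'-\Sigma|\Xi]\bigr\|_2^2\le\iota/\delta^2 .
\]
Now $\Cov(w|\Xi)\ge\E[\Sigma'|\Xi]$. By (\ref{cont}), replacing $\E[\Sigma'|\Xi]$ with $\E[\Sigma|\Xi]$ costs at most the stated error. Concavity and monotonicity of $\tr g$ finish the proof.
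\end{proof}

\begin{Lemma}\label{white}
Let $v\in\mathbb C^m$, $\zeta\sim\CN(0,I)$, and $0<q,\epsilon\le\frac14$. Let $\mathsf D$ be the relative entropy of $\sqrt q\,v+\zeta$ with respect to $\CN(0,(1+q)I)$. Then
\[
\|\Cov(v)-I\|_1\le\frac{2\mathsf D}{\sqrt\epsilon\,q^2}+2\sqrt\epsilon\,m .
\]
\end{Lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $\Cov(v)$ and $u_i=q(\lambda_i-1)/(1+q)$. The Gaussian entropy bound gives $\mathsf D\ge\sum_i[u_i-\ln(1+u_i)]$. For $0\le t\le\frac12$ we have $u-\ln(1+u)\ge t|u|-t^2$. Take $t=\sqrt\epsilon\,q$.
\end{proof}

\section{Wiretap Channels with Lists}\label{lists}

A \textbf{scheme} consists of positive integers $r,k,\nu,J$, a matrix $A_0\in\mathbb C^{k\times r}$, and rows $A_1,\dots,A_J\in\mathbb C^{1\times r}$, all with computable entries. Let $1/\epsilon$ be a large integer, and put
\[
q_j=\epsilon^{2(J+1-j)}\ \ (0\le j\le J),\qquad q_{-1}=q_0,\qquad K_j=\bigl\lceil e^{d\,q_jq_{j-1}/\epsilon}\bigr\rceil,
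\]
\[
s=\epsilon^4q_0^2,\qquad p=s^{12},\qquad d=p^{-8},\qquad L=\ln(e/p).
\]
From now on, the constants in $O(\cdot)$ can be computed from the scheme. They do not depend on $\epsilon$, the block length, or the code. We write $o(1)$ for $O(\epsilon^{1/3})$. Note that
\[
d^{3/4}=p^2d,\qquad pL=O(s),\qquad g(O(p\sqrt\epsilon))=o(1)p,\qquad \ln K_0+\ln K_j=O(\epsilon q_j^2d)\ \ (j\ge1).
\]

The allowed inputs of the channel form the set
\[
\mathbb X=\bigl\{x\in\mathbb C^{r\times d}:\ |A_0x|^2\le\nu d+d^{3/4},\ |x|^2\le2rd\bigr\},
\]
where $|\cdot|$ is the Euclidean norm. The quantum output $B$ is the state $|\sqrt p\,A_0x\rangle$ on $kd$ modes.

For the classical output $Z$, the channel first draws $Y_j=\sqrt{q_j}A_jx+\zeta_j$ for $0\le j\le J$, with independent standard circular Gaussian noises. A \textbf{decoy} for $Y_j$ is an independent sample of $\CN(0,(1+q_j)I)$. For each $j\ge1$, the channel places $Y_j$ at a uniformly random position in a list of length $K_j$ and fills the other positions with decoys. These $J$ lists, together with $Y_0$, form the \textbf{true record}. The output $Z$ is a list of $K_0$ records. The true record is at a uniformly random position, and the others consist of decoys only.

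We write $\gamma$ for the law under which every entry is a decoy, on whichever set of entries is considered. For $n$ uses put $N=nd$. We view $X^n$ as a vector in $\mathbb C^r\otimes\mathbb C^N$ and write $A_j$ for $A_j\otimes I$. For an input law $P$ let $\mathcal D(P)=D(P_{Z^n}\|\gamma)$, so that
\begin{equation}\label{MI}
I(M;Z^n)=\E\,\mathcal D(P_M)-\mathcal D(P),
\end{equation}
where $P_M$ is the law of $X^n$ given $M$.

A \textbf{slot} is a pair $(i,j)$ with $1\le i\le n$ and $0\le j\le J$. The letter $T$ denotes a set of slots such that $(i,j)\in T$ implies $(i,0)\in T$. Its cost is $c(T)=\sum_{(i,j)\in T}\ln K_j$. Let $Y_T$ be the true observations in these slots, and let $f_T$ be the density of $Y_T$ with respect to $\gamma$ under the input law $P$. The following lemma is of soft-covering type (cf.\ \cite{Cu}).

\begin{Lemma}\label{maxf}
For every input law with finite second moments,
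\[
\bigl|\mathcal D(P)-\E\max_T[\ln f_T(Y_T)-c(T)]\bigr|\le n(J+1).
\]
If $P$ is supported in $\mathbb X^n$ and $\ell_T(x)=\E[\ln f_T(Y_T)|X^n=x]$, then
\[
\mathcal D(P)=\E\max_T[\ell_T(X^n)-c(T)]+O(n\sqrt d).
\]
\end{Lemma}

\begin{proof}
A pointer selects one record for each use, and one entry from each list of that record. The likelihood ratio of $Z^n$ with respect to $\gamma$ is the average over all pointers of the full density $f$, evaluated at the selected entries.

A random pointer selects true entries on all of $T$ with probability $e^{-c(T)}$. If it does so exactly on $T$, the average of $f$ over the decoys is $f_T(Y_T)$. Jensen's inequality gives $\mathcal D(P)\le\E\ln\sum_Te^{-c(T)}f_T(Y_T)$.

Conversely, let $\Phi$ be the average of $f_T$ at the selected entries, over all pointers and all $T$. It has mean one under $\gamma$, so $\mathcal D(P)\ge\E\ln\Phi$. There are at most $2^{n(J+1)}$ sets $T$, and $\Phi\ge2^{-n(J+1)}e^{-c(T)}f_T(Y_T)$ for each of them. This proves the first claim.

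Let $a_T(x)$ be the mean of $Y_T$ given $x$. Up to a constant,
\[
\ln f_T(y)=\ln\int e^{2\operatorname{Re}\langle a_T(x'),y\rangle-|a_T(x')|^2}P(dx')-\sum_{(i,j)\in T}\frac{q_j}{1+q_j}|y_{ij}|^2 .
\]
Fix $X^n=x$. The first term is $O(\sqrt N)$-Lipschitz in the noise. By Gaussian concentration and a union bound, its largest deviation from the mean over all $T$ has expectation $O(\sqrt{Nn})$. Each $|y_{ij}|^2$ has standard deviation $O(\sqrt d)$. The second claim follows.
\end{proof}

\begin{Proposition}[Lower bound]\label{lower}
Let $0\le\Gamma\le2I$ be a matrix on $\mathbb C^r\otimes\mathbb C^m$ with $A_j\Gamma A_j^*=I$ for $1\le j\le J$. Suppose that its $m$ diagonal blocks of size $r\times r$ all equal $\bar\Gamma$, where $\tr\bar\Gamma\le r$ and $\tr A_0\bar\Gamma A_0^*=\nu$. Then some $(M,X^n)$ with inputs in $\mathbb X$ has rate at least
\[
d\Bigl[\tr g(pA_0\bar\Gamma A_0^*)-\frac1m\tr g(pA_0\Gamma A_0^*)\Bigr]-O(p^2d).
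\]
The constant does not depend on $m$.
\end{Proposition}

\begin{proof}
A block consists of $m$ inputs whose $d$ columns are independent with law $\CN(0,\Gamma)$. Take $\ell$ independent blocks, and arrange their $n=\ell m$ inputs according to a uniformly random permutation $M$. At first we ignore the constraint $X_i\in\mathbb X$.

\step{1) The wiretapper}
Fix $M$. Divide each $Y_j$ by $\sqrt{1+q_j}$, and let $I+\Theta$ be the covariance of one column of all the observations. The block of $\Theta$ with indices $(j,j')$ has operator norm $O(\sqrt{q_jq_{j'}})$. It vanishes for $j=j'\ge1$. Charging each block to the larger index, the restriction to $T$ satisfies
\[
\|\Theta_T\|_2^2\le\sum_{(i,j)\in T}O(q_jq_{j-1}).
\]
For small $\epsilon$ it follows that $\E f_T(Y_T)=\det(I-\Theta_T^2)^{-d}\le e^{c(T)}$. By Lemma \ref{maxf} and Jensen's inequality,
\begin{equation}\label{blind}
\mathcal D(P_M)=O(n).
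\end{equation}
By (\ref{MI}), $I(M;Z^n)=O(n)$.

\step{2) The legal receiver}
We have $S(B^n|M)=\ell d\tr g(pA_0\Gamma A_0^*)$.

Given $X^{i-1}$ and the multiset of all inputs, $X_i$ is uniform among the remaining inputs. Fix an integer $h$, and let $i\le n-h$. By data processing and concavity, $S(B_i|B^{i-1})$ is at least the expected entropy of the uniform mixture of the states of $h$ randomly chosen inputs. As $\ell\to\infty$, these inputs lie in different blocks with probability tending to one, and then they are independent. As $h\to\infty$, their mixture converges almost surely to the Gaussian state of a single use. Lower semicontinuity of the entropy and Fatou's lemma give
\[
\liminf_{\ell\to\infty}\frac1nS(B^n)\ge d\tr g(pA_0\bar\Gamma A_0^*).
\]

\step{3) The input constraint}
Let $F$ be the set of $i$ with $X_i\notin\mathbb X$, and replace these inputs by $0$. By Chebyshev's inequality, $\Pr(i\in F)=O(d^{-1/2})$. Hence $\E[(d+|X_i|^2)1_{i\in F}]=O(d^{3/4})$.

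Before and after the replacement, $I(M;B^n)$ differs from $I(M;B_{F^c}|F)$ by at most $H(F)+I(X^n;B_F|F)$. By (\ref{maxent}) this is $O(nd^{3/4})$. The same holds for $Z$, by the Gaussian entropy bound.
\end{proof}

\begin{Proposition}[Upper bound]\label{upper}
Let $(M,X^n)$ be finitely valued, with inputs in $\mathbb X$ and positive rate. Then there are a random integer $N'\le N$ and a random positive semidefinite matrix $\Gamma$ on $\mathbb C^r\otimes\mathbb C^{N'}$ such that
\begin{equation}\label{tests}
\E\|A_j\Gamma A_j^*-I\|_1=O(\sqrt\epsilon)N\qquad(1\le j\le J)
\end{equation}
and
\[
I(M;B^n)-I(M;Z^n)\le\E\bigl[kN'g(p\nu/k)-\tr g(pA_0\Gamma A_0^*)\bigr]+(\nu+o(1))pN .
\]
\end{Proposition}

\begin{proof}
By (\ref{maxent}), $I(M;Z^n)<I(M;B^n)=O(pL)N=O(s)N$.

\step{1) Open and closed uses}
Let $T=T(X^n)$ maximize $\ell_T(X^n)-c(T)$ for the law $P$ of $X^n$. Then $H(T)=O(n)$. Call the use $i$ open if $(i,0)\in T$, and closed otherwise. Denote the two sets of uses by $\mathcal O$ and $\mathcal C$, and put $N'=|\mathcal C|d$.

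Let $T'$ be either $T$ or $T\cup(\mathcal C\times\{0,j\})$, and let $\ell^M$ be defined from $P_M$. Since $T$ is a function of $X^n$, the noise is independent of it, and
\[
\E\,\ell_T(X^n)\le D(Y_T\|\gamma\,|\,T),\qquad \E\,\ell^M_{T'}(X^n)\ge D(Y_{T'}\|\gamma\,|\,T,M)-H(T).
\]
Apply Lemma \ref{maxf} to both terms of (\ref{MI}), and bound the maximum for $P_M$ from below by its value at $T'$. The chain rule gives
\begin{equation}\label{key}
I(M;Z^n)+O(p^2N)\ge I(M;Y_T|T)+D(Y_{T'\setminus T}\|\gamma\,|\,M,T,Y_T)-\E[c(T')-c(T)].
\end{equation}
The two choices of $T'$ yield
\begin{align}
I(M;Y_T|T)&\le I(M;Z^n)+O(p^2N),\label{open}\\
D(Y_{\mathcal C\times\{j\}}\|\gamma\,|\,M,T,Y_T)&\le I(M;Z^n)+O(p^2N)+O(\epsilon q_j^2)\,\E N'\qquad(j\ge1).\label{closed}
\end{align}

\step{2) Conditioning}
Write $w=A_0X^n=(w_{\mathcal O},w_{\mathcal C})$. The slots $\mathcal O\times\{0\}$ contain a Gaussian observation of $w_{\mathcal O}$ at time $q_0$. By adding noise we obtain from it the observations $Y(t)$ for $t\le q_0$. Put $\mathcal F_t=(T,Y(t))$ and
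\[
\Psi(t)=\E\tr g(p\Cov(w_{\mathcal O}|\mathcal F_t)).
\]
This function is nonnegative and nonincreasing, and $\Psi(0)=O(pL)N$. With $\delta=\epsilon q_0$, there is therefore a $t\le q_0-2\delta$ such that
\begin{equation}\label{flat}
\Psi(t)-\Psi(t+2\delta)=O(\epsilon pL)N=o(1)pN .
\end{equation}
We have $I(M;B^n)\le I(M;\mathcal F_t)+I(M;B^n|\mathcal F_t)$. By (\ref{open}),
\begin{equation}\label{diff}
I(M;B^n)-I(M;Z^n)\le S(B^n|\mathcal F_t)-S(B^n|\mathcal F_t,M)+O(p^2N).
\end{equation}
Subadditivity, (\ref{maxent}), and the input constraint give
\begin{equation}\label{outer}
S(B^n|\mathcal F_t)\le\Psi(t)+\E\,kN'g(p\nu/k)+o(1)pN .
\end{equation}

Apply Theorem \ref{coh} to each conditional law of $w$ given $(\mathcal F_t,M)$. These laws lie in a fixed finite-dimensional simplex, so the maximizer $U$ can be chosen measurably. We obtain $I(U;X^n|\mathcal F_t,M)=O(s)N$. Put $\mathcal H=(\mathcal F_t,M,U)$ and $\Gamma=\Cov(X_{\mathcal C}|\mathcal H)$. Theorem \ref{coh} and (\ref{block}) give
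\begin{equation}\label{inner}
S(B^n|\mathcal F_t,M)\ge\E\tr g(p\Cov(w_{\mathcal O}|\mathcal H))+\E\tr g(pA_0\Gamma A_0^*)-(\nu+o(1))pN .
\end{equation}
The loss $\nu pN$ comes from (\ref{block}) alone.

\step{3) The open uses}
By (\ref{open}),
\[
I(M,U;Y(t+2\delta)|\mathcal F_t)\le I(M;Y_T|T)+I(U;X^n|\mathcal F_t,M)=O(s)N .
\]
Apply Lemma \ref{stab} conditionally on $\mathcal F_t$, with $\Xi=(M,U)$ and with $w_{\mathcal O}$ padded by zeros to dimension $kN$. Since $\sqrt s/\delta=\epsilon$, the first term on the right of (\ref{inner}) is at least $\Psi(t+2\delta)-o(1)pN$. Together with (\ref{flat})--(\ref{inner}), this proves the bound on the rate.

\step{4) The closed uses}
In (\ref{closed}), replacing $Y_T$ by $Y(t)$ does not increase the relative entropy. Conditioning on $U$ as well increases it by $O(s)N$. Thus $D(Y_{\mathcal C\times\{j\}}\|\gamma\,|\,\mathcal H)=O(\epsilon q_j^2)N$, and Lemma \ref{white} gives (\ref{tests}).
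\end{proof}

\medskip
It remains to make the channel finite.

\begin{Lemma}\label{finite}
One can compute a finite subset of $\mathbb X$, a rounding map onto it, and a finite rational channel on it, with a quantum output $B'$ and a classical output $Z'$, that has the following property. For all $n$ and all $(M,X^n)$ with inputs in $\mathbb X$, rounding the inputs and using the finite channel changes each of $I(M;B^n)$ and $I(M;Z^n)$ by at most $n$. For a product of two such channels, the errors add.
\end{Lemma}

\begin{proof}
Replace $Z$ by its cell $[Z]$ in a finite partition into boxes. The loss per use is at most
\[
\max_{x\in\mathbb X}\bigl[D(Z_x\|\gamma)-D([Z_x]\|[\gamma])\bigr],
\]
where $Z_x$ is the output for the input $x$. The bracket is continuous and computable in $x$, and it decreases to zero along suitable refinements. By Dini's theorem, a search finds a partition for which the loss is at most $\frac12$.

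Let $\Pi$ project onto total photon number at most $h$. Split $B$ into two systems by the isometry $\psi\mapsto\Pi\psi\otimes|0\rangle+|0\rangle\otimes(I-\Pi)\psi$, and discard the second. The loss per use is at most twice the entropy of the discarded system. Its mean photon number tends to zero with $h$, uniformly and computably on $\mathbb X$. So this loss can be made at most $\frac12$.

Both outputs are now finite-dimensional and depend on $x$ in a computably continuous way. Choose a fine net in $\mathbb X$ and rational approximations of the output states. Replace the outputs one use at a time, as in \cite{LS}. By the continuity bound for conditional entropy \cite{Wi}, the error per use can be made at most $\frac12$. All three estimates remain valid in the presence of further outputs.
\end{proof}

\section{Classical-Quantum Channels with Classical Wiretapper}\label{main}

\begin{Theorem}\label{gap}
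From a Turing machine and an integer $K\ge1$ one can compute a rational number $\beta\ge1$ and a finite rational wiretap channel $(W,V)$, with classical input and classical wiretap output, such that
\[
C(W,V)\ge K\beta\ \text{ if the machine halts},\qquad C(W,V)\le\beta\ \text{ otherwise}.
\]
\end{Theorem}

\begin{proof}
Choose $R$ with $\ln(R/2)\ge2K+1$, and take the game of Proposition \ref{games}.

\step{1) The scheme}
Let $O_e=\Omega_e\times\{1,\dots,R\}$, with elements $o=(a,b,z)$. Let $h$ range over all maps from the set of all triples $(a,b,z)$ to $\{1,\dots,R\}$. The $r$ coordinates of the scheme are indexed by the following symbols $v$:
\[
(e,o)\ \text{ with }o\in O_e,\qquad(x,a),\qquad(y,b),\qquad(e,h,i)\ \text{ with }1\le i\le R .
\]
Here $e\in\mathcal E$, and $x,y$ range over the questions that occur. For matrices $F_v$ and each $e=(x,y)$, consider the equations
\begin{equation}\label{ctx}
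\begin{aligned}
\sum_{o}F_{e,o}&=I,& F_{e,h,i}+\sum_{h(o)\ne i}F_{e,o}&=I,\\
F_{x,a}+\sum_{o=(a',b,z),\ a'\ne a}F_{e,o}&=I,\qquad& F_{y,b}+\sum_{o=(a,b',z),\ b'\ne b}F_{e,o}&=I .
\end{aligned}
\end{equation}
They say that $\{F_{e,o}\}$ is a measurement with winning outcomes only, and that the other matrices are sums of its elements. This is the oracularization used in \cite{JNVWY}.

Each equation has the form $\sum_vc_vF_v=I$ with $c_v\in\{0,1\}$. We add the average of all these equations, in which every $c_v$ is positive. For every equation, and every choice of fourth roots of unity $\omega_v$, we include the row $(\omega_v\sqrt{c_v})_v$ among $A_1,\dots,A_J$.

Let $\nu$ be the number of pairs $(e,h)$, and let $k=\nu R$. The matrix $A_0$ selects the $k$ coordinates $(e,h,i)$.

\step{2) Lower bound for a halting machine}
Put $F_{e,(a,b,z)}=E^x_aE^y_b\otimes|z\rangle\langle z|$, $F_{x,a}=E^x_a\otimes I$, $F_{y,b}=E^y_b\otimes I$, and $F_{e,h,i}=\sum_{h(o)=i}F_{e,o}$. These are projections satisfying (\ref{ctx}). Tensor them with an identity matrix of the same size, and write them in a basis of maximally entangled vectors. Then every diagonal entry of $F_v$ equals its normalized trace $\tau_v$.

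Proposition \ref{lower} applies to $\Gamma=\bigoplus_vF_v$. By (\ref{gb}), it gives the rate
\[
d\sum_{e,h}\Bigl[\sum_ig(p\tau_{e,h,i})-g(p)\Bigr]-O(p^2d)\ \ge\ pd\sum_{e,h}H\bigl((\tau_{e,h,i})_i\bigr)-O(p^2d).
\]
Because $z$ is uniform, $\sum_o\tau_{e,o}^2\le1/R$. Hence the average of $\sum_i\tau_{e,h,i}^2$ over $h$ is at most $2/R$, and the average entropy is at least $\ln(R/2)$. The rate is at least $(\ln(R/2)-o(1))\,\nu pd$.

\step{3) Upper bound for a nonhalting machine}
Take $\Gamma$ and $N'$ from Proposition \ref{upper}, and let $\eta=\sum_{j\ge1}\|A_j\Gamma A_j^*-I\|_1$. Then $\E\eta=O(\sqrt\epsilon)N$.

Averaging over $\omega$ shows that the blocks $\Gamma_{vv}$ satisfy (\ref{ctx}) up to $O(\eta)$ in trace norm. For $v\ne v'$, multiplying the rows of the averaged equation by $\bar\omega_v\omega_{v'}$ before averaging shows that $\|\Gamma_{vv'}\|_1=O(\eta)$. Let $F_v=\min(\Gamma_{vv},I)$. Each $\Gamma_{vv}$ is dominated by the left side of one of the equations, so $\|F_v-\Gamma_{vv}\|_1=O(\eta)$. Thus $0\le F_v\le I$, the $F_v$ satisfy (\ref{ctx}) up to $O(\eta)$, and
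\begin{equation}\label{near}
\Bigl\|\Gamma-\bigoplus_vF_v\Bigr\|_1=O(\eta).
\end{equation}

It follows that $\|\sum_aF_{x,a}-I\|_1=O(\eta)$. Conjugating the $F_{x,a}$ by $(I+|\sum_aF_{x,a}-I|)^{-1/2}$ makes their sum at most $I$, and it changes each of them by $O(\eta)$. We do the same for the $F_{y,b}$. The first player can use the resulting matrices, and the second their transposes, on a maximally entangled state of dimension $N'$. By Proposition \ref{games},
\[
\frac1{|\mathcal E|}\sum_e\sum_{(a,b)\in\Omega_e}\tr F_{x,a}F_{y,b}\le\frac{N'}R+O(\eta).
\]
Up to $O(\eta)$ in trace norm, $\sum_zF_{e,(a,b,z)}$ is dominated by both $F_{x,a}$ and $F_{y,b}$. So the average of $\sum_o\tr F_{e,o}^2$ over $e$ is at most $N'/R+O(\eta)$. Two different outcomes have the same image under a fraction $1/R$ of the maps $h$. Therefore
\[
\sum_{e,h,i}\tr F_{e,h,i}^2\le\frac{2\nu N'}R+O(\eta),\qquad\sum_{e,h,i}\tr F_{e,h,i}=\nu N'+O(\eta).
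\]
By (\ref{gb}) and $\ln x\le x-1$, we have $g(px)\ge p\,[x(L+\ln(R/2)+1)-Rx^2/2]$. Hence
\[
\sum_{e,h,i}\tr g(pF_{e,h,i})\ge p\nu N'(L+\ln(R/2))-O(pL\eta).
\]
By (\ref{near}) and (\ref{cont}), the left side differs from $\tr g(pA_0\Gamma A_0^*)$ by $o(1)pN$ in expectation. On the other hand, $kN'g(p\nu/k)\le p\nu N'(L+\ln R)+O(p^2N)$. Proposition \ref{upper} now bounds every rate by $(1+\ln2+o(1))\,\nu pd$.

\step{4) Choice of $\epsilon$}
Pass to the finite channel of Lemma \ref{finite}. This changes the rates by at most $2=o(1)pd$. All constants are computable from the scheme, so we can compute an $\epsilon$ for which the $o(1)$ terms are at most $\frac14$. By (\ref{formula}), the theorem holds with $\beta=2\nu pd$.
\end{proof}

\begin{Corollary}\label{cor}
Fix an integer $K\ge1$. No algorithm returns, for every finite rational wiretap channel with classical input and classical wiretap output, a rational number $\hat C$ with
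\[
C(W,V)/K-K\le\hat C\le K\,C(W,V)+K .
\]
\end{Corollary}

\begin{proof}
Apply Theorem \ref{gap} with $4K^2$ in place of $K$. Then $\hat C\ge3K\beta$ if the machine halts, and $\hat C\le2K\beta$ otherwise.
\end{proof}

\begin{Remark}
A single pair $(W,V)$ is a compound channel with one state. So Corollary \ref{cor} applies to the compound classical-quantum wiretap channels of \cite{BCCD}, with or without channel state information. Moreover, the maximum in (\ref{formula}) is computable for each $n$. Hence no computable choice of the block length brings it within a fixed factor and a fixed additive constant of the capacity.
\end{Remark}

\section{Nonadditivity with One Quantum Receiver}\label{appl}

The same two channels give nonadditivity in both models. We only exchange the receivers.

\begin{Theorem}\label{nonadd}
For every $K\ge1$ there are finite rational channels $(W_1,V_1)$ and $(W_2,V_2)$ with classical inputs, quantum outputs $W_1,W_2$, and classical outputs $V_1,V_2$, such that
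\begin{align}
C(W_1\otimes W_2,V_1\otimes V_2)&\ge K\bigl[C(W_1,V_1)+C(W_2,V_2)+1\bigr],\label{na1}\\
C(V_1\otimes V_2,W_1\otimes W_2)&\ge C(V_1,W_1)+C(V_2,W_2)+K.\label{na2}
\end{align}
In (\ref{na1}) the wiretapper is classical. In (\ref{na2}) the legal receiver is classical.
\end{Theorem}

\begin{proof}
Fix $\lambda\ge e^{3K+1}$. The constants below may depend on $\lambda$.

Channel 2 is the list channel of the scheme $r=k=\nu=J=1$, $A_0=A_1=1$. Channel 1 has the same inputs and parameters. Its quantum output is $|\sqrt{\lambda p}\,x\rangle$, and its classical output is $\sqrt{q_0}\,x+\zeta$, which we regard as one slot with a list of length one. The proofs of Lemmas \ref{maxf} and \ref{finite} apply to channel 1 and to the product. Since $pd\to\infty$, it suffices to estimate rates before the passage to finite channels.

\step{1) A joint code}
Let $u,u'$ be independent with law $\CN(0,I_d)$. Over two uses of the product, send $(u,u')$ and then $(u',u)$. Let $P$ be the law of this block. Its quantum entropy per use is $d\,g((\lambda+1)p)$, whereas a single use has entropy $d\,[g(\lambda p)+g(p)]$. By (\ref{gb}), the difference satisfies
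\begin{equation}\label{gain}
d\,\bigl[g(\lambda p)+g(p)-g((\lambda+1)p)\bigr]\ge pd\ln\lambda
\end{equation}
for small $\epsilon$.

The proof of Proposition \ref{lower} applies to this block. The observations of channel 1 have the decoy law, so their diagonal block of $\Theta$ vanishes. Their correlations with channel 2 are charged to the slots of channel 2. Thus (\ref{blind}) holds, and the product has a rate of at least $(\ln\lambda-o(1))pd$.

\step{2) Upper bounds for a classical wiretapper}
For channel 2, (\ref{tests}) reads $\E\|\Gamma-I\|_1=O(\sqrt\epsilon)N$. By (\ref{cont}) and Proposition \ref{upper}, every rate is at most $(1+o(1))pd$.

For channel 1, take $T$ to be the set of all slots. Then (\ref{open}) is trivial, and no use is closed. Steps 2 and 3 of Proposition \ref{upper} apply to $w=\sqrt\lambda X^n$, with $q_0/\lambda$ in place of $q_0$ as the final time. Inequality (\ref{block}) is not needed, so every rate is at most $o(1)pd$. This proves (\ref{na1}).

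\step{3) Upper bounds for a quantum wiretapper}
Now $Z$ goes to the legal receiver and $B$ to the wiretapper. Put $\Delta(P)=I(X^n;Z^n)-S(B^n)$. The rate of $(M,X^n)$ is $[\Delta(P)-\E\Delta(P_M)]/n$. Let
\[
\beta_1=d\ln(1+q_0),\qquad\beta_2=\sum_{j=0,1}\bigl[d\ln(1+q_j)-\ln K_j\bigr],\qquad p_1=\lambda p,\qquad p_2=p .
\]
We claim that for channel $a\in\{1,2\}$ and every finitely supported $P$ on $\mathbb X^n$,
\begin{equation}\label{twosided}
-o(1)pN\le\Delta(P)\le n\beta_a-Ng(p_a)+o(1)pN .
\end{equation}
For a fixed input,
\begin{equation}\label{onepoint}
D(Y_j\|\gamma)=d\ln(1+q_j)+\frac{q_j}{1+q_j}(|x|^2-d).
\end{equation}
Lemma \ref{maxf} for a point mass gives $D(Z_x\|\gamma)\le\beta_a+O(p^2d)$ on $\mathbb X$. Hence
\[
\Delta(P)\le n\beta_a-\mathcal D(P)-S(B^n)+O(p^2N).
\]
If $\mathcal D(P)\ge Ng(p_a)$, the upper bound follows. Otherwise put $j=a-1$, and use Lemma \ref{maxf} with all slots. The $n$ observations $Y_j$ then have relative entropy $O(\epsilon q_j^2)N$ with respect to $\gamma$. This remains true after conditioning on the variable $U$ of Theorem \ref{coh}. By Lemma \ref{white}, $\E\|\Cov(X^n|U)-I\|_1=O(\sqrt\epsilon)N$. Theorem \ref{coh} and (\ref{cont}) give $S(B^n)\ge Ng(p_a)-o(1)pN$, as required.

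For the lower bound we may assume that $I(X^n;Z^n)\le S(B^n)=O(pL)N$. Use (\ref{open}) and (\ref{closed}) with $M=X^n$. For channel 1 every use is open. For channel 2, (\ref{onepoint}) shows that the left side of (\ref{closed}) is at least $q_1^2\,\E N'/4$. So $\E N'=O(pL/q_1^2)N$.

By (\ref{immse}) and (\ref{open}), the open inputs have expected total variance $O(pL/q_0)N$ given $(T,Y_T)$. Hence all inputs together have expected total variance $O(pL/q_0^2)N$. By (\ref{open}) and (\ref{maxent}),
\[
S(B^n)\le I(X^n;T,Y_T)+S(B^n|T,Y_T)\le I(X^n;Z^n)+O(p^2N)+Ng\bigl(O(p^2L/q_0^2)\bigr).
\]
The last two terms are $o(1)pN$. This proves (\ref{twosided}). Every rate of channel $a$ is therefore at most $\beta_a-d\,g(p_a)+o(1)pd$.

\step{4) Lower bound for a quantum wiretapper}
Use the block $P$ of step 1 with $M=X^n$ and $n=2$. By Lemma \ref{maxf} with all slots and by (\ref{onepoint}), the mean of $D(Z_x\|\gamma)$ per use is at least $\beta_1+\beta_2-O(1)$. By (\ref{blind}), $\mathcal D(P)=O(1)$. After enforcing the input constraint as in Proposition \ref{lower}, the rate is at least
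\[
\beta_1+\beta_2-d\,g((\lambda+1)p)-O(p^2d).
\]
By (\ref{gain}), this exceeds the sum of the two bounds of step 3 by at least $(\ln\lambda-o(1))pd$. For small $\epsilon$ this proves (\ref{na2}).
\end{proof}

\section{Further Notes}\label{further}

Theorem \ref{nonadd} and the formula of \cite{CK} settle the additivity of the secrecy capacity for channels with classical input. It holds throughout the class with two classical outputs, and it fails in each of the other three classes. In particular, no additive expression can give the secrecy capacity of a classical channel with quantum wiretapper, the first model of \cite{BCCD}. The sender uses no entanglement in any of our constructions. The gain comes from the term $-\tr\Gamma\ln\Gamma$ in the entropy of the quantum output.

The results have several limits. The factor $K$ is arbitrary, but the alphabets and the dimension grow with $K$ and with the machine, and they are very large. Theorem \ref{gap} excludes a uniform algorithm. It does not exhibit a single channel whose capacity is a noncomputable number.

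We have not shown that the small capacities in Theorem \ref{gap} and in (\ref{na1}) are zero. So (\ref{na1}) is an unbounded violation of additivity and not a superactivation. For a quantum wiretapper we obtain only the additive gap (\ref{na2}), because the legal receiver's classical observations contribute a much larger rate of their own. We do not know whether two channels with classical senders and classical legal receivers can superactivate each other.

\end{document}
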